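# Nontransversal Minimizers in Robust Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unregularized least-squares fit of a real $m\times n$ matrix, $m\ge n$, by a matrix of rank $r$ plus a matrix with $s$ nonzero entries. The local theory of alternating minimization for this problem rests on the transversality of two tangent spaces, which has been regarded as a consequence of second-order sufficient optimality. We determine how far this implication fails. At a strict local minimizer with both constraints active, the tangent spaces meet in dimension at most $(r-1)(n-r-1)$. For $2\le r\le n-2$ and a suitable $s$, this bound is attained on an open set of data by local minimizers with positive definite Hessian. Global minimizers are affected as well. For each fixed $r\ge2$, any prescribed bound on the outlier fraction and all large $n$, we construct an open set of data on which the global minimizer is unique and nondegenerate, yet the intersection has dimension proportional to $n$. For a suitable ground truth and vanishing Gaussian noise, this dimension has a binomial limit law.

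**Keywords:** Matrix decomposition, low-rank matrix, sparse matrix, transversality, second-order optimality, alternating minimization.

**AMS subject classification:** 15A83, 65K10, 90C26, 90C46.

## 1 Introduction

Many data matrices are well described by a low-dimensional pattern that is overwritten in some places by gross errors. *Robust principal component pursuit* (RPCP) seeks to separate these two parts [5, 6]. The basic geometric condition for doing so is *transversality*: the tangent spaces to the low-rank matrices and to the sparse matrices should meet only in zero. It was introduced in this context in [6], together with a sufficient condition based on incoherence. In matrix completion it appears as the well-posedness condition of [14], where it is shown to imply local uniqueness and it is remarked that the converse may fail.

Hintermüller and Wu [9] treat RPCP as a least-squares problem with rank and cardinality constraints. Their Lemma 3.10 states that a stationary point with positive definite Hessian is transversal. They deduce that alternating minimization converges at the rate $\kappa_p<1$, the cosine of the smallest angle between the tangent spaces. The lemma is correct when the data are fitted exactly. For a nonzero residual, however, formula (17) of [9] omits a curvature term. One may still hope to retain the conclusion for generic data, or at least for global minimizers with generic data. The complex case supports this hope, since the point of an irreducible complex variety nearest to a general point avoids any given proper subvariety [13, Theorem 4.2].

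In this paper we show that neither repair is possible, and we measure the failure by the *defect*, the dimension of the intersection of the tangent spaces. We consider real $m\times n$ matrices with $m\ge n>r$, minimizers at which both constraints are active, and the unregularized objective used in the experiments of [9]. There are three main results.

* Every strict local minimizer has defect at most $(r-1)(n-r-1)$ (Theorem 2.1).
* For fixed $r\ge2$ and $\gamma\in(0,1]$ and large $n$, there are a sparsity level $s\le\gamma mn$ and an open set of data on which the unique *global* minimizer has positive definite Hessian and defect of order $n$. For a suitable ground truth and small Gaussian noise, a defect of this order is the typical outcome (Theorem 3.4 and Corollary 3.5).
* For $2\le r\le n-2$ and $s=m(n-r)-n$, the bound $(r-1)(n-r-1)$ is attained on an open set of data by local minimizers with positive definite Hessian (Theorem 4.2).

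The closest earlier example is due to Bernstein, Blekherman and Sinn [2, Example 3.1]. They show that completing the diagonal of a $4\times4$ matrix to rank two leads to a quadratic equation, which has no real root on an open set of data. This is our building block in section 3. By itself it gives no nontransversal global minimizer in RPCP, where the support is free and four other entries can be changed to obtain an exact fit. Our task is to make every change of support unprofitable while keeping a singularity that survives all perturbations of the data. Divergent competitors must be excluded too, since low-rank plus sparse matrices need not form a closed set [11, 15]. We use algebraic independence for this purpose, as is customary in the study of matrix rigidity [11]. The way in which a residual stabilizes a nontransversal point is analogous to the prestress stability of frameworks [8].

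Section 2 sets up the problem and proves the upper bound. Global minimizers are constructed in section 3, and local minimizers of maximal defect in section 4. The Appendix draws the consequences for the convergence rate.

## 2 Robust principal component pursuit and its defect

Let $m\ge n>r\ge1$, and put $\mathcal M=\{A\in\mathbb R^{m\times n}:\operatorname{rank}A\le r\}$ and $\mathcal N=\{B\in\mathbb R^{m\times n}:\|B\|_0\le s\}$. With $\|\cdot\|$ the Frobenius norm, the problem is

$$
\text{minimize } f(A,B)=\tfrac12\|A+B-Z\|^2\quad\text{subject to }(A,B)\in\mathcal M\times\mathcal N. \tag{1}
$$

Consider a pair with $\operatorname{rank}A=r$ and $\|B\|_0=s$, near which the feasible set is a manifold. Let $\Omega=\operatorname{supp}B$ and let $E$ be its complement. We call the entries in $E$ *kept*, and write $P_\Omega,P_E$ for the coordinate projections. Factor $A=UV^\top$, where $U$ and $V$ have rows $u_i,v_j\in\mathbb R^r$. The tangent space $T=T_{\mathcal M}(A)$ consists of the matrices $XV^\top+UY^\top$ and has dimension $r(m+n-r)$. The *defect* of $(A,B)$ is the dimension of

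$$
K=T_{\mathcal M}(A)\cap T_{\mathcal N}(B)=\{\Delta\in T:P_E\Delta=0\}.
$$

The pair is stationary if and only if the residual $R=A+B-Z$ is orthogonal to $T$ and vanishes on $\Omega$. Differentiating $f$ twice along $((U+tX)(V+tY)^\top,B+t\Gamma)$ then gives the Hessian form

$$
\|\Delta+\Gamma\|^2+2\langle R,XY^\top\rangle=\|\Delta+\Gamma\|^2+2\langle R,\Delta A^+\Delta\rangle, \tag{2}
$$

where $\Delta=XV^\top+UY^\top$, $\operatorname{supp}\Gamma\subset\Omega$, and $A^+$ is the pseudoinverse. A stationary pair at which (2) is positive definite is called a *nondegenerate minimizer*. It is a strict local minimizer of (1). If $R=0$, nondegeneracy is equivalent to $K=\{0\}$. In general the following bound remains.

**Theorem 2.1.** *A strict local minimizer $(A,B)$ of (1) with $\operatorname{rank}A=r$ and $\|B\|_0=s$ has defect at most $(r-1)(n-r-1)$.*

*Proof.* If $A'\in\mathcal M$ and $P_EA'=P_EA$, then $(A',B+A-A')$ is feasible and has the same objective value. Hence $A$ is isolated among such matrices $A'$. Put $E_i=\{j:(i,j)\in E\}$. The vectors $v_j$, $j\in E_i$, span $\mathbb R^r$, since otherwise $u_i$ could be moved orthogonally to all of them.

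Each $\Delta\in T$ is uniquely of the form $XV^\top+UY^\top$ with $V^\top Y=0$. Given $Y$, at most one $X$ therefore yields $\Delta\in K$. Such an $X$ exists if and only if

$$
c^\top Yu_i=0\quad\text{for all } i \text{ and all } c\in C_i:=\{c\in\mathbb R^n:\operatorname{supp}c\subset E_i,\ V^\top c=0\}. \tag{3}
$$

Select a maximal independent family among these equations on $\{Y:V^\top Y=0\}$. If it has $q$ members, then $\dim K=r(n-r)-q$. We must show that $q\ge n-1$.

Suppose that $q\le(r-1)+(n-r-1)$, and split the family into groups of sizes at most $r-1$ and $n-r-1$. Choose $\alpha\ne0$ in $\mathbb R^r$ orthogonal to the vectors $u_i$ of the first group. Choose $y\ne0$ in $\ker V^\top$ orthogonal to the vectors $c$ of the second group. Then $Y=y\alpha^\top$ solves (3).

Consequently, for each $i$, either $u_i\cdot\alpha=0$ or $y\perp C_i$. In the first case put $w_i=0$. In the second, choose $w_i\in\mathbb R^r$ with $y_j=w_i\cdot v_j$ for all $j\in E_i$. For small $t$ define

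$$
v_j(t)=v_j+ty_j\alpha,\qquad u_i(t)=u_i-\frac{t\,(u_i\cdot\alpha)}{1+t\,w_i\cdot\alpha}\,w_i .
$$

Then

$$
u_i(t)\cdot v_j(t)=u_i\cdot v_j+\frac{t\,(u_i\cdot\alpha)(y_j-w_i\cdot v_j)}{1+t\,w_i\cdot\alpha},
$$

which equals $A_{ij}$ on $E$. The curve $A(t)=U(t)V(t)^\top$ satisfies $\dot A(0)y=\|y\|^2U\alpha\ne0$. This contradicts the isolation of $A$. $\square$

In particular, the conclusion of [9, Lemma 3.10(ii)] holds for (1) when $r=1$ or $r=n-1$, whatever the residual. Section 4 shows that these are the only such ranks.

## 3 Nontransversal global minimizers

Throughout this section, let

$$
r\ge2,\qquad b=600r^4,\qquad \ell=r+2+4b,\qquad h\ge1,\qquad m\ge n\ge(h+1)\ell. \tag{4}
$$

The constants are not optimized. We construct a pair $(A^\circ,B^\circ)$ such that, near $A^\circ+B^\circ$, the set $\mathcal M+\mathcal N$ is a manifold with a corner of codimension $h$. Each boundary face through the fitted matrix will contribute one to the defect.

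### 3.1 The support and the ground truth

A *cell* is an $\ell\times\ell$ array with $r+2$ *core* rows, numbered $1,\dots,r+2$, and four groups of $b$ *outer* rows. Its columns are divided in the same way. For $t=1,\dots,4$, the $t$-th *pivot* is the $r\times r$ submatrix of the core with

$$
\text{rows }\{t,t+1\}\cup\{5,\dots,r+2\},\qquad\text{columns }\{t+2,t+3\}\cup\{5,\dots,r+2\},
$$

where $t+1,t+2,t+3$ are reduced modulo 4 to $\{1,\dots,4\}$. The four pivots cover the core except for its first four diagonal entries. The $t$-th *block* is obtained by enlarging the $t$-th pivot with the $t$-th groups of outer rows and columns.

We place $h$ cells in the $m\times n$ array on disjoint sets of rows. Their column sets are disjoint apart from a common set $J_0$ of $r$ columns, which lies in the first outer group of each cell. One further *plain cell* consists of a single block, formed by the remaining rows and by the remaining columns together with $J_0$.

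Let $E$ be the union of all blocks, $\Omega$ its complement and $s=|\Omega|$. The plain cell has at least $m-h\ell$ rows and $n-h\ell$ columns, so

$$
s\le h\ell(m+n). \tag{5}
$$

Every block has at least $b$ rows and $b$ columns, and each position lies in at most four blocks.

Next we choose $A^\circ=UV^\top$. In a given nonplain cell, let $U_*,V_*$ consist of the rows of $U,V$ with core indices $5,\dots,r+2$. The Schur complement of $U_*V_*^\top$ in the core is the $4\times4$ matrix

$$
S_{ij}=u_i^\top Pv_j,\qquad P=I-V_*^\top(U_*V_*^\top)^{-1}U_*,
$$

with $P=I$ if $r=2$. The matrix $P$ has rank two. We can therefore change coordinates linearly in $u_1,\dots,u_4$ and in $v_1,\dots,v_4$, with coefficients rational in $U_*,V_*$, so that $S_{ij}$ is the scalar product of their first two coordinates. Writing these as $\alpha_i(\xi_i,1)$ and $\beta_j(1,-\eta_j)$, we get

$$
S_{ij}=\alpha_i\beta_j(\xi_i-\eta_j).
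$$

In each nonplain cell we determine $\xi_1$ by requiring that

$$
(\xi_1,\xi_2,\xi_3,\xi_4)\text{ and }(\eta_1,\eta_2,\eta_3,\eta_4)\text{ have the same cross-ratio.} \tag{6}
$$

The other $r(m+n)-h$ coordinates of $(U,V)$ are chosen real and algebraically independent over $\mathbb Q$.

Equation (6) can be solved rationally for any one of the $\xi_i$. Each of $u_1,\dots,u_4$ thus adds at most $r-1$ to the transcendence degree of the other vectors of its cell. Counting degrees gives the following property.

**(G)** *If any one of the first four core rows is deleted from each nonplain cell, the remaining entries of $U$ and $V$ are algebraically independent over $\mathbb Q$.*

In particular, all $r\times r$ minors of $A^\circ$ within a block are nonzero. Finally, choose $B^\circ$ supported on $\Omega$ so that the entries of $Z^\circ=A^\circ+B^\circ$ on $\Omega$ are algebraically independent over $\mathbb Q(U,V)$. Then $\|B^\circ\|_0=s$.

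### 3.2 Local normal form

Write a core matrix as $(z,x)$, where $x\in\mathbb R^4$ lists the first four diagonal entries and $z$ lists the others. Let $(z^\circ,x^\circ)$ be a core of $A^\circ$. The elimination in the next proof follows [2].

**Lemma 3.1.** *Near $z^\circ$ there are smooth functions $a(z),e(z)\in\mathbb R^4$ and $\delta(z)\in\mathbb R$, with $e_1=1$, $\delta(z^\circ)=0$ and $\nabla\delta(z^\circ)\ne0$, such that the following holds. For $z$ near $z^\circ$ and arbitrary $x\in\mathbb R^4$, the matrix $(z,x)$ has rank at most $r$ if and only if*

$$
x=a(z)+w\,e(z)\quad\text{for some } w\in\mathbb R\text{ with }w^2=\delta(z). \tag{7}
$$

*Proof.* The rank condition is equivalent to $\operatorname{rank}S\le2$ for the Schur complement $S$. The off-diagonal entries of $S$ and the differences $S_{ii}-x_i$ are smooth functions of $z$. For distinct indices put

$$
c_{ijk}=S_{ij}S_{jk}S_{ki}-S_{ji}S_{ik}S_{kj}.
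$$

At $z^\circ$, all $c_{ijk}$ and all off-diagonal $S_{ij}$ are nonzero. Indeed, they are rational functions of the independent parameters, so it suffices to test one specialization. Setting $\eta_j=\xi_j$ for $j=2,3,4$ forces $\xi_1=\eta_1$, and gives $S_{ij}\ne0$ and $c_{ijk}=2S_{ij}S_{jk}S_{ki}\ne0$.

Let $\{i,j,k,l\}=\{1,2,3,4\}$. The minor of $S$ with rows $j,k,l$ and columns $i,k,l$ equals

$$
S_{ji}S_{kk}S_{ll}-S_{jl}S_{li}S_{kk}-S_{jk}S_{ki}S_{ll}+(\text{a function of }z). \tag{8}
$$

If $\operatorname{rank}S\le2$, this minor vanishes, as does the one with $i$ and $j$ exchanged. Eliminating $S_{kk}S_{ll}$ shows that $c_{ijl}S_{kk}+c_{ijk}S_{ll}$ equals a fixed smooth function of $z$. Hence each $x_l$ is an affine function of $x_1$ with nonzero slope. Substitution in (8) gives a quadratic equation for $x_1$ with nonzero leading coefficient. Completing the square yields the necessity of (7).

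By (6), a Möbius transformation maps each $\xi_i$ to $\eta_i$. The four vectors $(1,\xi_i,\eta_i,\xi_i\eta_i)$ thus lie in a hyperplane, and satisfy a nontrivial linear relation with coefficients $\lambda_i$. Put $\pi_i=\prod_{k\ne i}(\xi_i-\xi_k)$ and $\pi_i'=\prod_{k\ne i}(\eta_i-\eta_k)$. By Lagrange interpolation, the left and right null vectors of $S$ at $(z^\circ,x^\circ)$ are

$$
\big(g(\xi_i)/(\alpha_i\pi_i)\big)_i\quad\text{and}\quad\big(g(\eta_i)/(\beta_i\pi'_i)\big)_i,\qquad\deg g\le1.
$$

The nonzero matrix $D=\operatorname{diag}(\lambda_i\alpha_i\beta_i\pi_i\pi_i')$ therefore satisfies $p^\top Dp'=0$ for every left null vector $p$ and right null vector $p'$. That is, $D$ is tangent to the rank-two matrices at $S$.

It follows that there is a smooth curve of rank-$r$ cores through $(z^\circ,x^\circ)$ with $z(t)=z^\circ+O(t^2)$ and $\dot x(0)\ne0$. By (7), $w(t)=x_1(t)-a_1(z(t))$ has $\dot w(0)\ne0$. The identity $w(t)^2=\delta(z(t))$ now forces $w(0)=0$, so $\delta(z^\circ)=0$. It also forces $\nabla\delta(z^\circ)\ne0$, since otherwise $w(t)^2=O(t^4)$.

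Thus (7) defines a manifold of dimension $(r+2)^2-4=r(r+4)$ near $(z^\circ,x^\circ)$. Locally it contains the manifold of rank-$r$ cores, which has the same dimension, so the two coincide near that point. All solutions of (7) tend to $x^\circ$ as $z\to z^\circ$, and sufficiency follows. $\square$

**Lemma 3.2.** *The matrix $A^\circ$ has the following properties.*

*i. Near $A^\circ$, restriction to the cells identifies $\mathcal M$ with the product of the rank-$r$ manifolds of the $h+1$ cells.*

*ii. The manifold of each nonplain cell has a chart $(y,w)$, centered at $A^\circ$ and with $w\in\mathbb R$, in which the kept entries are $\Psi(y,w^2)$. Here $\Psi$ is a smooth immersion defined on a full neighborhood of the origin.*

*iii. If a sequence in $\mathcal M$ converges to $A^\circ$ on the kept entries of some cells, then it does so on the whole submatrix spanned by the rows and columns of those cells.*

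*Proof.* Consider a nonplain cell with invertible pivots. A rank-$r$ matrix on it is smoothly determined by its core, the entries of each outer row in the columns of its pivot, and the entries of each outer column in the rows of its pivot. The last two sets of entries are arbitrary, because they prescribe each outer vector $u_i$ or $v_j$ against a basis. The other kept entries are given in each block by the formula $A_{21}A_{11}^{-1}A_{12}$, with $A_{11}$ the pivot. They do not involve $x$.

Use $\tau=\delta(z)$ as one of the coordinates of $z$. Let $y$ collect the other coordinates and the arbitrary entries above, centered at their values for $A^\circ$. The kept entries form a smooth graph over these variables, and thus define an immersion $\Psi(y,\tau)$. Lemma 3.1 now gives (ii), and also (iii) for a single cell. For the plain cell, (iii) is trivial.

Near $A^\circ$, the matrix of every cell has rank $r$ on the columns $J_0$. It has a unique, smoothly varying factorization in which the rows of $V$ indexed by $J_0$ form the identity. For any collection of cells, these factors combine into the unique rank-$r$ matrix with the given restrictions. This proves (i) and the rest of (iii). $\square$

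### 3.3 Identification of the support

The next lemma excludes all competing supports, without assuming that the competitors are bounded. It is essential that $b$ does not depend on $h$.

**Lemma 3.3.** *If $(A^l,B^l)\in\mathcal M\times\mathcal N$ and $A^l+B^l\to Z^\circ$, then $(A^l,B^l)\to(A^\circ,B^\circ)$. In particular, $\operatorname{supp}B^l=\Omega$ for all large $l$.*

*Proof.* There are finitely many supports, so we may assume that $\operatorname{supp}B^l$ is constant. Let $F$ be the set of positions at which $A^l$ converges to $Z^\circ$. Put $D=E\setminus F$ and $G=F\setminus E$. Since $|F|\ge mn-s=|E|$, we have $|G|\ge|D|$. If $D$ is empty, Lemma 3.2(iii) proves the claim. Suppose that it is not.

*(Step 1: large submatrices on which $A^l$ converges.)* A *line* is a row or a column. Call it *private* if it is neither a core line nor in $J_0$. Let $Q$ be a block of size $p\times q$ and put $d_Q=|D\cap Q|$. At least half of its rows and half of its columns are private. Choose $r$ private rows and $r$ private columns of $Q$ uniformly and independently.

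If the resulting $r\times r$ submatrix meets $D$, discard all lines of $Q$. Otherwise, discard the rows that meet $D$ in a chosen column and the columns that meet $D$ in a chosen row. The remaining submatrix $Q'$ lies in $F$. This follows from the formula $A_{21}A_{11}^{-1}A_{12}$, because the chosen minor of $A^\circ$ is nonzero. If $Q'$ is nonempty, it contains the chosen private lines.

The expected number of discarded lines is at most

$$
\frac{2r\,d_Q}{q}+\frac{2r\,d_Q}{p}+(p+q)\frac{4r^2d_Q}{pq}\le\frac{10r^2d_Q}{b}.
$$

Fix a choice satisfying this bound in every block. The total number $k$ of discarded lines, summed over the blocks, obeys

$$
k\le40r^2|D|/b. \tag{9}
$$

Call a cell *damaged* if it meets $D$. Each damaged cell loses at least one line, so there are at most $k$ such cells, and $k\ge1$.

*(Step 2: counting independent limits.)* In each nonplain cell, delete one of the first four core rows containing the fewest elements of $G$. At least $3|G|/4$ elements of $G$ survive. The remaining array has $m'=m-h$ rows, and (G) applies to it.

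In this array, consider the submatrix spanned by all undamaged cells, if there are any. Consider also the private parts of the nonempty $Q'$ in damaged cells. These are at most $4k+1$ submatrices with pairwise disjoint sets of lines, each having at least $r$ rows and $r$ columns. A line belonging to none of them is a discarded line, a core line of a damaged cell, or a column in $J_0$. The number of such lines is at most

$$
k+2(r+2)k+r\le(3r+5)k .
$$

On each of these submatrices $A^l\to A^\circ$, by Step 1 and Lemma 3.2(iii). None of them meets $G$, since $Z^\circ$ differs from $A^\circ$ at every position of $\Omega$. By (G), the entries of $A^\circ$ on such a submatrix of size $p\times q$ have transcendence degree $r(p+q-r)$. These degrees add, because disjoint sets of variables are involved. The surviving entries of $Z^\circ$ on $G$ are independent over all of them. We have thus found entries of $A^l$ whose limits have transcendence degree at least

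$$
r\big(m'+n-(3r+5)k\big)-r^2(4k+1)+\tfrac34|G|.
$$

On the other hand, any $r(m'+n-r)+1$ entries satisfy a nonzero polynomial identity over $\mathbb Q$ on the $m'\times n$ matrices of rank at most $r$. Such an identity passes to the limit. The transcendence degree is therefore at most $r(m'+n-r)$. Together with (9), this gives

$$
\tfrac34|G|\le(7r^2+5r)k\le10r^2k\le\frac{400r^4}{b}|D|=\tfrac23|D|,
$$

contradicting $|G|\ge|D|>0$. $\square$

### 3.4 The global minimizers

**Theorem 3.4.** *Assume (4), and let $A^\circ,B^\circ,Z^\circ$ and $s\le h\ell(m+n)$ be as in section 3.1. There are a neighborhood $\mathcal Z$ of $Z^\circ$ in $\mathbb R^{m\times n}$ and smooth functions $\tau_1,\dots,\tau_h$ on $\mathcal Z$, vanishing at $Z^\circ$ and having nonzero, mutually orthogonal gradients there, with the following properties.*

*i. For every $Z\in\mathcal Z$, problem (1) has a global minimizer. All global minimizers have rank $r$ and support $\Omega$, and they tend to $(A^\circ,B^\circ)$ as $Z\to Z^\circ$.*

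*ii. If $k$ of the numbers $\tau_j(Z)$ are negative and the others are positive, there are exactly $2^{h-k}$ global minimizers. Each is nondegenerate and has defect $k$.*

*Proof.* Any feasible pair that is at least as good as $(A^\circ,B^\circ)$ satisfies $\|A+B-Z^\circ\|\le2\|Z-Z^\circ\|$. By Lemma 3.3, for $Z$ close to $Z^\circ$ all such pairs lie in an arbitrarily small neighborhood of $(A^\circ,B^\circ)$. Since the feasible set is closed, (i) follows.

The global minimizers are therefore obtained by minimizing $\frac12\|P_E(A-Z)\|^2$ in the charts of Lemma 3.2 and setting $B=P_\Omega(Z-A)$. The objective is a strictly convex quadratic in $B$, so this elimination preserves nondegeneracy. The reduced problem separates over the cells. The space $K$, which is the kernel of the derivative of $A\mapsto P_EA$, splits accordingly. The plain cell has a unique nondegenerate minimizer and contributes nothing to $K$.

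For the $j$-th nonplain cell, let $Z_j$ denote the data on its kept entries and put

$$
g(y,\tau)=\tfrac12\|\Psi(y,\tau)-Z_j\|^2 .
$$

Since $\Psi$ is an immersion, $g$ has positive definite Hessian on a fixed small box around the origin whenever $Z$ is close to $Z^\circ$. By the implicit function theorem, it has a unique critical point $(\hat y(Z),\tau_j(Z))$ there, depending smoothly on $Z_j$. For $Z_j=\Psi(y,\tau)$ we have $\tau_j=\tau$, so $\nabla\tau_j(Z^\circ)\ne0$. Different $\tau_j$ depend on disjoint sets of entries, and hence their gradients are orthogonal.

We must minimize $g(y,w^2)$. If $\tau_j>0$, the minimizers are $(\hat y,\pm\sqrt{\tau_j})$. At these points $w\mapsto w^2$ is a local diffeomorphism. Both are therefore nondegenerate and contribute nothing to $K$.

If $\tau_j<0$, the unique minimizer of $g$ on $\{\tau\ge0\}$ lies near the origin and is not a critical point of $g$. It must satisfy $\tau=0$, $\nabla_yg=0$ and $\partial_\tau g>0$. Thus $g(y,w^2)$ has a unique minimizer, at which $w=0$ and the Hessian is

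$$
\begin{pmatrix}\nabla_y^2g&0\\0&2\partial_\tau g\end{pmatrix}\succ0 .
$$

The derivative of $\Psi(y,w^2)$ at this point has a one-dimensional kernel. Combining the cells proves (ii). $\square$

**Corollary 3.5.** *Let $r\ge2$, $0<\gamma\le1$ and $m\ge n\ge2\ell/\gamma$, where $\ell=2400r^4+r+2$. Put $h=\lfloor\gamma n/(2\ell)\rfloor$. There is a sparsity level $s\le\gamma mn$ for which the following hold.*

*i. On a nonempty open set of data, problem (1) has a unique global minimizer, which is nondegenerate and has defect $h$.*

*ii. There is a pair $(A^\circ,B^\circ)\in\mathcal M\times\mathcal N$ with the following property. Let $Z=A^\circ+B^\circ+\sigma N$, where $N$ has independent standard normal entries. For $0\le k\le h$, the probability that global minimizers exist and are all nondegenerate with defect $k$ tends to $\binom hk2^{-h}$ as $\sigma\downarrow0$.*

*Proof.* We have $h\ge1$ and $(h+1)\ell\le2h\ell\le\gamma n$. Hence (4) holds, and (5) gives $s\le\gamma mn$. The gradients of the $\tau_j$ are independent, so the open set where all $\tau_j<0$ is nonempty. This proves (i).

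As $\sigma\downarrow0$, the numbers $\tau_j(Z)/\sigma$ converge to $\langle\nabla\tau_j(Z^\circ),N\rangle$. These are independent centered Gaussian variables of positive variance, which proves (ii). $\square$

By Theorem 2.1, the order $n$ of the defect is optimal for fixed $r$ and $\gamma$. The optimal dependence on $r$ for global minimizers is not determined here.

No dimension count forces this defect. The same support is transversal at every nearby rank-$r$ matrix whose coordinates $w$ are all nonzero. It is the least-squares fit that selects the exceptional matrices, as happens with estimators at the boundary of a parameter space [7]. Note also that our outliers are concentrated in a small fraction of the rows and columns, so there is no conflict with the sufficient condition of [6].

## 4 Local minimizers of maximal defect

We now show that Theorem 2.1 is exact. Let $2\le r\le n-2$.

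### 4.1 A cyclic band

In this subsection $m=n$, and indices run from $0$ to $n-1$. We keep the entries in

$$
E=\{(j+t\bmod n,\ j):0\le j<n,\ 0\le t\le r\}.
$$

For frequencies $a\in\frac{r-1}2+\mathbb Z$, taken modulo $n$, put $\lambda_a=e^{2\pi\mathrm ia/n}$ and $\phi_a=n^{-1/2}(\lambda_a^j)_{j=0}^{n-1}$. The $\phi_a$ form an orthonormal basis with $\overline{\phi_a}=\phi_{-a}$. They satisfy $\Pi\phi_a=\lambda_a\phi_a$ for the signed shift

$$
\Pi x=(x_1,\dots,x_{n-1},(-1)^{r-1}x_0).
$$

Let $J=\{-\frac{r-1}2,\dots,\frac{r-1}2\}$, and define

$$
\chi(z)=\prod_{a\in J}(z-\lambda_a),\qquad A=\sum_{a\in J}\frac{\phi_a\phi_a^*}{\chi'(\lambda_a)},\qquad R_0=\chi(\Pi)^\top .
$$

Since $J=-J$, the polynomial and both matrices are real. The matrix $A$ has rank $r$. The matrix $R_0$ is nonzero and supported on $E$. Both $R_0$ and $R_0^\top$ annihilate $\phi_a$ for $a\in J$, so $R_0\perp T$.

The row space of $A$ is the cyclically symmetric point of the positive Grassmannian studied in [10], and $\chi(\Pi)$ is a difference operator of the kind associated with frieze patterns in [12]. The next proof is independent of those theories.

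**Lemma 4.1.** *For every nonzero $\Delta\in T$ with $P_E\Delta=0$, we have $\langle R_0,\Delta A^+\Delta\rangle>0$.*

*Proof.* Put $\omega=e^{2\pi\mathrm i/n}$ and $c_k(a)=\phi_{a+k}^*\Delta\phi_a$ for $0\le k<n$. Since $\Delta\in T$, we have $c_k(a)=0$ unless $a\in J$ or $a+k\in J$. Up to sign, the entry of $\Delta$ at $(j+t\bmod n,j)$ equals

$$
\frac1n\sum_k\omega^{k(j+t)}\sum_ac_k(a)\lambda_a^t .
$$

Hence $P_E\Delta=0$ gives

$$
\sum_ac_k(a)\lambda_a^t=0\qquad(0\le t\le r,\ \ 0\le k<n). \tag{10}
$$

As $c_0$ is supported on the $r$ points of $J$, a Vandermonde argument gives $c_0=0$.

Since $\Delta$ is real, $\phi_a^*\Delta\phi_{a+k}=\overline{c_k(-a-k)}$. Evaluating $\operatorname{trace}(R_0^\top\Delta A^+\Delta)$ in the basis $\phi_a$ therefore yields

$$
\langle R_0,\Delta A^+\Delta\rangle=\sum_{k=1}^{n-1}q_k,\qquad q_k=\sum_{a\in J,\ a+k\notin J}\chi(\lambda_{a+k})\chi'(\lambda_a)\,c_k(a)\,\overline{c_k(-a-k)}.
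$$

Fix $k\ge1$ and introduce the rational functions

$$
F_k(z)=\chi(z)\sum_a\frac{c_k(a)}{z-\lambda_a},\qquad
F_k^\#(z)=\overline{F_k(\omega^{-k}\bar z)}=\omega^{-k}\chi(\omega^kz)\sum_a\frac{\overline{c_k(-a-k)}}{z-\lambda_a}.
$$

By (10), both are $O(|z|^{-2})$ at infinity. The only possible poles of $F_k^\#$ are simple ones at the points $\lambda_a$ with $a\in J$ and $a+k\notin J$. At these points $F_k$ is regular, with value $\chi'(\lambda_a)c_k(a)$. Thus $q_k$ is $\omega^k$ times the sum of the residues of $F_kF_k^\#$ at these points.

Put $\theta=\pi k/n$. The map $z\mapsto\omega^{-k}\bar z$ is the reflection in the line $e^{-\mathrm i\theta}\mathbb R$, so $F_kF_k^\#=|F_k|^2$ on that line. If $|a|\le\frac{r-1}2$ and $a+k\notin J$ modulo $n$, then

$$
\tfrac{r+1}2\le a+k\le n-\tfrac{r+1}2,\qquad\text{and so}\qquad1\le2a+k\le n-1 .
$$

Consequently $e^{\mathrm i\theta}\lambda_a=e^{\pi\mathrm i(2a+k)/n}$ has positive imaginary part. All poles of $F_k^\#$ thus lie in the half-plane $\operatorname{Im}(e^{\mathrm i\theta}z)>0$. The poles of $F_k$ are their mirror images and lie in the opposite half-plane. The residue theorem gives

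$$
q_k=\frac{e^{\mathrm i\theta}}{2\pi\mathrm i}\int_{\mathbb R}|F_k(e^{-\mathrm i\theta}x)|^2\,dx .
$$

Summing and taking real parts, we arrive at

$$
\langle R_0,\Delta A^+\Delta\rangle=\frac1{2\pi}\sum_{k=1}^{n-1}\sin\frac{\pi k}n\int_{\mathbb R}|F_k(e^{-\pi\mathrm ik/n}x)|^2\,dx .
$$

All the sines are positive. The sum can vanish only if every $c_k$ vanishes, that is, only if $\Delta=0$. $\square$

### 4.2 Sharpness on an open set of data

**Theorem 4.2.** *Let $m\ge n$, $2\le r\le n-2$ and $s=m(n-r)-n$. For all $Z$ in a nonempty open subset of $\mathbb R^{m\times n}$, problem (1) has a nondegenerate local minimizer with defect exactly $(r-1)(n-r-1)$.*

*Proof.* Append $m-n$ zero rows to $A$ and $R_0$. In each new row, keep the entries in $r$ linearly independent columns of $A$. Then $|E|=rm+n=mn-s$.

Lemma 4.1 remains valid. Indeed, its quadratic form depends only on the first $n$ rows of $\Delta$. If those rows vanish and $\Delta=XV^\top+UY^\top$ with $V^\top Y=0$, then $Y=0$. The kept entries then force $X=0$.

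The form $\|P_E\Delta\|^2$ is positive semidefinite on $T$, and $\langle R_0,\Delta A^+\Delta\rangle$ is positive definite on its kernel. Compactness of the unit sphere shows that, for small $\varepsilon>0$,

$$
\|P_E\Delta\|^2+2\varepsilon\langle R_0,\Delta A^+\Delta\rangle>0\qquad(0\ne\Delta\in T).
$$

Take any $B$ whose support is the complement of $E$, and set $Z=A+B-\varepsilon R_0$. The pair $(A,B)$ is stationary. It is nondegenerate by (2), because $\|\Delta+\Gamma\|\ge\|P_E\Delta\|$ and the form equals $\|\Gamma\|^2$ when $\Delta=0$.

By the implicit function theorem, all nearby data have a nondegenerate minimizer $(A',B')$ with the same support and a nonzero residual $R'$. Stationarity implies that $R'$ is supported on $E$ and orthogonal to $P_ET_{\mathcal M}(A')$. That image therefore has dimension at most $|E|-1$. The defect is at least

$$
r(m+n-r)-(rm+n-1)=(r-1)(n-r-1),
$$

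and Theorem 2.1 gives equality. $\square$

These minimizers are only local, and in contrast to section 3 the outlier fraction need not be small.

Adding the regularizer $\frac\mu2\|A\|^2$ of [9] does not remove the phenomenon. For small $\mu>0$ the stationary point persists, and the Hessian formula of [9] evaluated with $\mu=0$ remains positive definite by continuity. The defect is still at least $r(m+n-r)-|E|=(r-1)(n-r-1)-1$, which is positive for $n\ge5$.

## Appendix: The local rate of alternating projections

Consider the iteration

$$
B^{k+1}=P_{\mathcal N}(Z-A^k),\qquad A^{k+1}=P_{\mathcal M}(Z-B^{k+1}), \tag{11}
$$

for which [9, Theorem A.1] gives the rate $\kappa_p=\|P_TP_\Omega\|$ (operator norm). The next proposition specializes the standard local analysis of alternating minimization [3], using the known curvature of the fixed-rank manifold [1, 4]. We include it to interpret our examples.

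**Proposition A.1.** *Let $(A,B)$ be a nondegenerate minimizer with $\min_\Omega|B_{ij}|>\max|R_{ij}|$. Then (11) converges locally to it, and $A^k$ converges $q$-linearly in a suitable norm with asymptotic factor at most*

$$
\varrho=\max_{0\ne\Delta\in T}\frac{\|P_\Omega\Delta\|^2}{\|\Delta\|^2+2\langle R,\Delta A^+\Delta\rangle}<1 .
$$

*The number $\varrho$ is the spectral radius of the linearized iteration.*

*Proof.* Let $H$ be the symmetric operator on $T$ defined by the denominator. Its extreme eigenvalues are $1\pm\|R\|_2/\sigma_r(A)$. Taking $\Gamma=-P_\Omega\Delta$ in (2) gives $\langle\Delta,H\Delta\rangle>\|P_\Omega\Delta\|^2$. Hence $\varrho<1$ and $\|R\|_2<\sigma_r(A)$.

It follows that $P_{\mathcal M}$ is smooth near $Z-B=A-R$ and maps this point to $A$. Differentiating the stationarity condition of the projection gives the derivative $H^{-1}P_T$. Near $Z-A$ we have $P_{\mathcal N}=P_\Omega$. The linearization of (11) on $T$ is therefore $H^{-1}P_TP_\Omega$. It is self-adjoint and has norm $\varrho$ in the inner product defined by $H$. $\square$

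The separation hypothesis holds in Theorem 3.4 for $Z$ near $Z^\circ$, and in Theorem 4.2 for small $\varepsilon$. Thus (11) converges locally linearly on open sets of data on which $\kappa_p=1$.

Conversely, a small $\kappa_p$ does not ensure a fast rate. Let $r=s=1$, and choose an orthonormal basis $u,v,w$ of $\mathbb R^3$ with $e_1=\alpha u+\beta v$ and $\alpha,\beta>0$. For $0\le\nu<1$ put

$$
A=uu^\top,\qquad B=2e_1e_1^\top,\qquad R=\nu(vw^\top+wv^\top),\qquad Z=A+B-R .
$$

Since $R_{11}=0$ and $Ru=0$, this pair is stationary. We have

$$
P_T(e_1e_1^\top)=\alpha^2uu^\top+\alpha\beta(vu^\top+uv^\top).
$$

The operator $H$ fixes $uu^\top$ and acts on the matrices $xu^\top+ux^\top$, $x\perp u$, by $x\mapsto(I+R)x$. Hence

$$
\kappa_p^2=1-\beta^4,\qquad\varrho=\alpha^4+\frac{2\alpha^2\beta^2}{1-\nu^2},
$$

and the pair is nondegenerate whenever $\varrho<1$.

Locally, (11) reduces to a scalar iteration for $A^k_{11}$ with derivative $\varrho$. The ratio of successive errors therefore tends to $\varrho$ from every nearby start with $A^0_{11}\ne A_{11}$. By varying $\beta$ and $\nu$, every pair $0<\kappa_p<1$ and $\kappa_p^2\le\varrho<1$ occurs. For a nonzero residual, no bound below one on the rate can thus be given in terms of $\kappa_p\in(0,1)$ alone.
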